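# How Much of the Sloppiness of Its Inputs Does a Deep Network Inherit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the eigenspectrum of the input correlation matrix controls the whole eigenspectrum of the Fisher Information Matrix (FIM) and of the Gauss–Newton Hessian of a deep network. Yang, Mao and Chaudhari (2022) proved this for the trace. Our bounds hold for arbitrary weights, any distribution of bounded inputs, and nonlinearities that are smooth at the origin. They do not depend on the widths or the input dimension. If the input eigenvalues decay as $j^{-\alpha}$, the FIM inherits this rate for $1<\alpha<2$ and loses exactly a logarithm at $\alpha=2$. For $\alpha>2$ the worst-case exponent is strictly smaller, and we compute it for every depth and nonlinearity. We also find the worst-case rate for exponentially decaying inputs. Under a moment condition, every power law with $\alpha>1$ is inherited without loss. For ReLU, the rate implied by the trace bound cannot be improved.

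## 1 Introduction

Table 1 shows how large the $i$-th eigenvalue of the FIM can be in a network with $L$ hidden layers, when the norm of the inputs and the spectral norms of the weights are bounded. The worst case is taken over all widths, weights and input distributions with the stated eigenspectrum. We prove an upper and a lower bound for each row.

| Input eigenvalues at most | Implied by the trace bound | Worst case of $\lambda_i(\mathrm{FIM})$ |
|---|---|---|
| $j^{-\alpha}$, $1<\alpha<2$ | $O(1/i)$ | $\Theta(i^{-\alpha})$ |
| $j^{-2}$ | $O(1/i)$ | $\Theta(i^{-2}\log i)$ |
| $j^{-\alpha}$, $2<\alpha\le4$ | $O(1/i)$ | $i^{-1-\alpha/2+o(1)}$ |
| $j^{-\alpha}$, $\alpha>4$ | $O(1/i)$ | $i^{-\beta(\alpha)+o(1)}$, see (6) |
| $e^{-cj}$ | $O(1/i)$ | $\exp\big(-\Theta\big((\log i)^{1+1/L}(\log\log i)^{-1/L}\big)\big)$ |

**Table 1: Decay of the FIM's eigenvalues for tanh, GELU and SiLU networks** (Theorem 3).

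Yang, Mao and Chaudhari (2022) observed that image datasets have "sloppy" eigenspectra, with a few large eigenvalues and a long tail spread over many orders of magnitude. They found the same shape in the activations, FIM and Hessian of trained networks. Their main theorem bounds the trace of the FIM by that of the input correlation matrix, at any weights. This gives the middle column of Table 1, which does not improve as the inputs get sloppier. They also bounded a block-diagonal approximation of the FIM in terms of the activations, but left open whether the activations inherit the decay of the inputs.

This paper proves that the activations and the full FIM inherit this decay, and determines how much of it the FIM can lose.

### 1.1 Contributions

(1) We extend the trace bound to **all weighted sums $\sum_i\omega(i)\lambda_i$ with $\omega$ nonnegative, nondecreasing and concave** (Theorem 1). No block-diagonal approximation is used, and the constant is explicit.

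(2) For $\omega(i)=i^\gamma$, we find **the exact threshold at which such an inequality holds, for every depth and nonlinearity** (Theorem 2). The same methods give Table 1 (Theorem 3).

(3) We show that **inputs with light tails pass on every power law without loss**, uniformly over the weights and for any sample size (Theorem 4).

(4) We show that **smoothness at the origin cannot be dropped** (Proposition 5), and we bound the effective dimensionality of a network in terms of its inputs (Corollary 6).

## 2 Background

We use the network of Yang et al. (2022), which has $L\ge1$ hidden layers, $m\ge2$ classes and no biases:
$$h^0=x,\qquad u^{\ell}=w^{\ell-1}h^{\ell-1},\qquad h^\ell=\sigma(u^\ell),\qquad z=u^{L+1}.$$
Norms are Euclidean or spectral. Eigenvalues $\lambda_i(A)$ are in decreasing order and are padded with zeros. The input correlation matrix is $\Sigma=\mathbb E[xx^\top]$. The distribution of $x$ may be the empirical distribution of a training set.

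**Fisher Information Matrix and Hessian.** With $p=\operatorname{softmax}(z)$, the FIM is
$$F_w=\mathbb E\big[(\partial_wz)^\top(\operatorname{diag}p-pp^\top)\,\partial_wz\big].$$
The Gauss–Newton matrix of the cross-entropy loss, measured in bits, is $\tilde H_w=F_w/\log2$. Our results therefore apply to both matrices. If $\sigma(0)=0$ and $|\sigma'|\le a$, the theorem of Yang et al. states that
$$\operatorname{tr}F_w\le 2m\,a^{2L}\operatorname{tr}(\Sigma)\sum_{\ell=0}^L\prod_{j\ne\ell}\|w^j\|^2.\tag{1}$$

**Nonlinearities.** Except in Proposition 5, we assume that $\sigma\in C^1(\mathbb R)$, $\sigma(0)=0$, $|\sigma'|\le a$, and $\sigma$ is $C^\infty$ near $0$. We also assume that
$$\mathcal K=\{k\ge1:\sigma^{(k)}(0)\ne0\}$$
contains $1$ and at least one other integer. For tanh, $\mathcal K$ consists of the odd integers. For GELU and SiLU, it consists of $1$ and the even integers. Write $\sigma_k=\sigma^{(k)}(0)/k!$ and fix $b>0$ such that, for all real $t$,
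$$|\sigma'(t)-\sigma_1|\le ab|t|,\qquad|\sigma(t)-\sigma_1t-\sigma_2t^2|\le ab^2|t|^3 .$$
For tanh we can take $a=b=1$.

**Weighted traces.** A *gauge of type $\gamma$* is a nondecreasing function $\omega:[1,\infty)\to(0,\infty)$ with $\omega(\tau t)\le\tau^\gamma\omega(t)$ for $\tau,t\ge1$. A positive, nondecreasing, concave function on $(0,\infty)$ has type 1. For $A\succeq0$, set
$$T_\omega(A)=\sum_i\omega(i)\lambda_i(A),$$
and write $T_\gamma$ when $\omega(t)=t^\gamma$. If $\omega(t)\ge\min(t,i)^\gamma$ for all $t$, keeping the first $i$ terms gives
$$\lambda_i(A)\le(1+\gamma)\,i^{-1-\gamma}\,T_\omega(A).\tag{2}$$

**Worst cases.** Fix $\sigma,L,m$ and $M,R>0$. Let $\mathcal P$ be the class of all networks and input distributions with $\|w^\ell\|\le M$ and $\|x\|\le R$, of any widths and input dimension. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\sigma,L,m,M,R$ and on the decay parameters in a statement. They never depend on the dimensions or on the index $i$.

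## 3 Theoretical Results

We first treat gauges of type 1 (Section 3.1) and then steeper gauges (Section 3.2). Sections 3.3 and 3.4 examine the roles of the input distribution and of smoothness. The proofs are in the appendices.

### 3.1 The Activations and the Full FIM Inherit the Decay of the Inputs

**Theorem 1 (Weighted traces of the FIM are bounded by those of the inputs).** *Take any weights and any input distribution such that $\|u^\ell\|\le U$ almost surely for $1\le\ell\le L$. Let $K=3(1+4b^2U^2)$. For every gauge $\omega$ of type 1,*
$$T_\omega(F_w)\le\frac{m^2(L+1)}2\,(aK)^{2L}\,T_\omega(\Sigma)\sum_{\ell=0}^L\prod_{j\ne\ell}\|w^j\|^2.\tag{3}$$
*The activations satisfy $T_\omega(\mathbb E[h^\ell h^{\ell\top}])\le(aK)^{2\ell}\,T_\omega(\Sigma)\prod_{j<\ell}\|w^j\|^2$.*

For $\omega\equiv1$ this is (1) with a different constant. On $\mathcal P$ we may take $U=R\max_{1\le\ell\le L}a^{\ell-1}M^\ell$. The choice $\omega(t)=\min(t,i)$ in (2) then bounds every eigenvalue, for any input eigenspectrum:
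$$\lambda_i(F_w)\lesssim\frac1{i^2}\sum_j\min(j,i)\,\lambda_j(\Sigma).\tag{4}$$

The proof places the preactivations of a layer in an ellipsoid whose axes decay like those of the inputs. Only a few neurons can be large on such an ellipsoid. The remaining neurons stay near the origin, where a Taylor expansion of $\sigma$ is accurate.

### 3.2 The Exact Rate of Decay in the Worst Case

For $\gamma\ge0$ let $\mathcal K(\gamma)=\{k\in\mathcal K:k\le\max(1,\gamma)\}$. We define one recursion for the forward pass and one for the backward pass. Set $g_0(\gamma)=\gamma$ and $\bar g_{L+1}(\gamma)=0$. For $1\le\ell\le L$, set
$$\begin{aligned}g_\ell(\gamma)&=\max_{k\in\mathcal K(\gamma)}k\,g_{\ell-1}(\gamma-k+1),\\ \bar g_\ell(\gamma)&=\max\Big\{\gamma-1,\ \max_{k\in\mathcal K(\gamma)}\big[\bar g_{\ell+1}(\gamma-k+1)+(k-1)g_{\ell-1}(\gamma-k+1)\big]\Big\}.\end{aligned}\tag{5}$$
By induction, $g_\ell(\gamma)\ge\gamma$ and $\bar g_\ell(\gamma)\ge(\gamma-1)_+$ for these $\ell$, with equality when $\gamma\le2$.

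A term with $k\ge2$ enters the two maxima at $\gamma=k$. Its values there are $k$ and $k-1$, which do not exceed terms already present. Hence all these functions are continuous and nondecreasing, and each $g_\ell$ is strictly increasing. We can therefore define
$$G(\gamma)=\max_{0\le\ell\le L}\big[g_\ell(\gamma)+\bar g_{\ell+1}(\gamma)\big],\qquad\beta(\alpha)=1+G^{-1}(\alpha-1).\tag{6}$$
In particular, $G(\gamma)=\gamma$ on $[0,1]$ and $G(\gamma)=2\gamma-1$ on $[1,2]$.

**Theorem 2 (The exact threshold for weighted trace inequalities).** *Let $\gamma>0$ and $s\ge0$. If $s>G(\gamma)$, there is a constant $C$ such that*
$$T_\gamma(F_w)\le C\,T_s(\Sigma)\quad\text{throughout }\mathcal P .$$
*If $s<G(\gamma)$, there is no such constant.*

Since $G(\gamma)>\gamma$ for $\gamma>1$, inequality (3) does not extend to any type larger than 1.

For a sequence $(\varrho_j)$, let $\Lambda_i(\varrho)$ be the supremum of $\lambda_i(F_w)$ over the members of $\mathcal P$ that satisfy $\lambda_j(\Sigma)\le\varrho_j$ for all $j$.

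**Theorem 3 (Worst-case eigenspectrum of the FIM).** *As $i\to\infty$:*

*(a) If $\varrho_j=j^{-\alpha}$ with $1<\alpha<2$, then $\Lambda_i\asymp i^{-\alpha}$.*

*(b) If $\varrho_j=j^{-2}$, then $\Lambda_i\asymp i^{-2}\log i$.*

*(c) If $\varrho_j=j^{-\alpha}$ with $\alpha>2$, then $i^{-\beta(\alpha)}\lesssim\Lambda_i\le i^{-\beta(\alpha)+o(1)}$.*

*(d) Suppose that $\sigma$ is analytic at $0$, and that $|\sigma^{(k)}(0)|\ge1$ for all large odd $k$ or for all large even $k$. If $\varrho_j=e^{-cj}$ with $c>0$, then*
$$\log(1/\Lambda_i)\asymp(\log i)^{1+1/L}(\log\log i)^{-1/L}.$$

The hypothesis in (d) holds for tanh, GELU and SiLU. Exponential decay is the notion of sloppiness that Yang et al. define. Part (d) says that it forces the FIM to decay faster than every power, but not exponentially at a rate independent of the dimensions.

**Remark (A closed form for one hidden layer).** For $L=1$, (5) gives $G(\gamma)=\max_{k\in\mathcal K\cup\{2\}}[k\gamma-(k-1)^2]$. The restriction $k\le\gamma$ can be dropped, because a term with $k\ge\max(2,\gamma)$ is at most $2\gamma-1$. Thus
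$$\beta(\alpha)=\min_{k\in\mathcal K\cup\{2\}}\Big(k-1+\frac\alpha k\Big).$$
For $\alpha>4$, both the nonlinearity and the depth can matter. At $\alpha=7$ and $L=1$, the exponent is $9/2$ for GELU and $13/3$ for tanh. For GELU with $L=2$ it is $4$.

### 3.3 Inputs with Light Tails Lose Nothing

In the examples that prove Theorem 3, the small eigenvalues of $\Sigma$ come from rare inputs of large norm. A moment condition excludes this. It holds, for instance, for Gaussian inputs with $\lambda_j(\Sigma)\le j^{-\alpha}$, and it does not require bounded inputs.

**Theorem 4 (Every power law is inherited under a moment condition).** *For every $\alpha>1$ there is $q=q(\alpha,L)<\infty$ with the following property. Suppose that $\|\langle x,e_j\rangle^2\|_{L^q}\le A_0j^{-\alpha}$ for some orthonormal basis $(e_j)$. Let $\hat F_w$ be the FIM computed on $n\geq1$ samples of $x$. Then*
$$\sup_w\lambda_i(F_w)\le Ci^{-\alpha},\qquad\mathbb E\sup_w\lambda_i(\hat F_w)\le Ci^{-\alpha}.$$
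*The suprema are over all weights with $\|w^\ell\|\le M$, and $C$ depends only on $\sigma,L,m,M,A_0,\alpha$.*

The second bound applies to weights trained on the same samples.

### 3.4 The Trace Bound Gives the Right Rate for ReLU

**Proposition 5 (ReLU networks need not inherit any decay).** *Let $\sigma$ be the ReLU and $L=M=R=1$. For every $i$ and every $0<\tau\le1$, some member of $\mathcal P$ has*
$$\sum_{j\ge2}\lambda_j(\Sigma)\le\tau\qquad\text{and}\qquad\lambda_i(F_w)\ge\frac1{32\,m\,i}.$$

So the hypotheses of (1) alone cannot give a rate better than $1/i$, however sloppy the inputs are.

## 4 Effective Dimensionality of a Deep Network

Take $n$ samples and a PAC-Bayes prior $N(w_0,\epsilon^{-1}I)$, and put $\bar n=2(n-1)/\epsilon$. Yang et al. define the effective dimensionality $p(n,\epsilon)$ as the number of Hessian eigenvalues of magnitude at least $1/\bar n$. We apply their definition to $\tilde H_w$. The trace bound gives only $p(n,\epsilon)\lesssim\bar n$. Solving $\Lambda_i\ge(\log 2)/\bar n$ for $i$ in Theorem 3 gives the following.

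**Corollary 6 (Sloppy inputs make the effective dimensionality small).** *In cases (a)–(d) of Theorem 3, uniformly over $\mathcal P$ as $\bar n\to\infty$, the quantity $p(n,\epsilon)$ is at most, respectively,*
$$C\bar n^{1/\alpha},\qquad C\sqrt{\bar n\log\bar n},\qquad\bar n^{1/\beta(\alpha)+o(1)},\qquad\exp\Big(C(\log\bar n)^{\frac L{L+1}}(\log\log\bar n)^{\frac1{L+1}}\Big).$$

**Remark (What does this give for the analytical PAC-Bayes calculation?).** Yang et al. minimize the expected training loss plus $\mathrm{KL}/(2(n-1))$ in a quadratic model of the loss. With curvature $\tilde H_w$, their optimal posterior exceeds the training loss at $w$ by
$$\frac{\log\det(I+\bar n\tilde H_w)+\epsilon\|w-w_0\|^2}{4(n-1)}$$
in this objective. The trace bound makes the log-determinant $O(\bar n)$, which does not show that its contribution vanishes at fixed $\epsilon$. Any of our bounds $\lambda_i\le Ci^{-r}$ with $r>1$ makes it at most $\int_0^\infty\log(1+C\bar nt^{-r})\,dt\lesssim\bar n^{1/r}$. This statement concerns the quadratic model and is not itself a generalization bound.

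## 5 Related Work

**Eigenspectra of the FIM and the Hessian.** The closest work is Yang et al. (2022), whose setting and question we adopt. Karakida et al. (2019) study the FIM at random weights. Singh et al. (2026) relate the Gauss–Newton spectrum to the data for linear networks. Murray et al. (2023) expand the neural tangent kernel in entrywise powers of the data Gram matrix and bound its effective rank by that of the data. We also use entrywise powers, but we apply them layer by layer at arbitrary weights.

**Power-law data.** Wortsman and Loureiro (2025) compute spectra of polynomial inner-product kernels on Gaussian power-law data. Paquette et al. (2026) treat one random layer with a polynomial nonlinearity of degree $k$ on such data, and obtain eigenvalues of order $(\log^{k-1}j/j)^\alpha$. Our results cover any depth, trained weights, non-polynomial nonlinearities and non-Gaussian data. Their weights have a spectral norm that grows with the width, so our results do not contain theirs.

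**Approximation of smooth maps.** Improving on Cohen and DeVore (2016), Li and Zhang (2026) show that holomorphic maps preserve the power-law exponent of Kolmogorov widths up to an arbitrarily small loss, which cannot be removed. They also show that exponential decay becomes $\exp(-c\log^2 i)$. They assume that every input is close to a low-dimensional subspace, which does not follow from decay of $\Sigma$. The transition at $\alpha=2$ and the dependence on depth do not appear in their setting. Wang et al. (2026) compress analytic networks to widths that are polylogarithmic in the accuracy, with an exponent equal to the effective input dimension.

**Ideas used here.** Vardi et al. (2022) found a related contrast between smooth and ReLU nonlinearities under spectral norm constraints, for sample complexity. Multiplying $k$ numbers with $2^k$ neurons, as we do in Appendix C, is an idea of Lin et al. (2017). The counting step in Lemma 8(b) is the standard hyperbolic cross estimate.

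## 6 Discussion

For smooth nonlinearities, sloppy inputs force sloppy activations and a sloppy FIM at any weights of bounded norm. Second moments suffice to preserve a power law exactly when $1<\alpha<2$, and higher moments extend this to all $\alpha>1$.

Our constants grow with the depth and with the norm of the preactivations. They are therefore large in parameterizations where that norm grows with the width. Like (1), our results concern the Gauss–Newton part of the Hessian. We have not determined the factor $i^{o(1)}$ in Theorem 3(c), or the boundary case $s=G(\gamma)$ of Theorem 2 for $\gamma>1$.

## Appendix A. Lemmas on ellipsoids

We write $\odot$ for the entrywise product. We use three facts about symmetric matrices (Horn and Johnson, 2013).

- *Ky Fan.* Any $q$ diagonal entries sum to at most the sum of the $q$ largest eigenvalues.
- *Interlacing.* Suppose $B'$ is obtained from $B$ by deleting at most $r$ rows and the matching columns, or by subtracting a positive semi-definite matrix of rank at most $r$. Then $\lambda_{i+r}(B)\le\lambda_i(B')$.
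- *Schur.* If $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$, then $0\preceq A\odot B\preceq A'\odot B'$.

Let $f$ be a vector-valued function of the input, and let $\phi$ be a nonnegative function of the input. We write
$$[f]_\omega\le\phi$$
if there is an orthonormal basis $(e_i)$, **independent of $x$**, such that $\sum_i\omega(i)\langle f(x),e_i\rangle^2\le\phi(x)$ for all inputs under consideration. Equivalently, there is a fixed $A\succeq0$ with $\lambda_i(A)\le1/\omega(i)$ and $ff^\top\preceq\phi A$. To see this, raise the eigenvalues of $A$ to $1/\omega(i)$, after which $ff^\top\preceq\phi A$ means $f^\top A^{-1}f\le\phi$. We write $[f]_\gamma$ when $\omega(t)=t^\gamma$.

**Lemma 7 (Linear maps, sums and tensor products).** *Let $\omega$ have type $\gamma>0$.*

*(a) If $[f]_\omega\le\phi$, then $T_\omega(\mathbb E ff^\top)\le\mathbb E\phi$ and $[Wf]_\omega\le\|W\|^2\phi$.*

*(b) If $[f_j]_\omega\le\phi_j$ for $j\le q$, then $[\bigoplus f_j]_\omega\le q^\gamma\sum\phi_j$ and $[\sum f_j]_\omega\le q^{\gamma+1}\sum\phi_j$. For $A_1,\dots,A_q\succeq0$, we have $T_\omega(\sum A_j)\le q^\gamma\sum T_\omega(A_j)$.*

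*(c) If $ff^\top\preceq\phi A$ for a fixed $A\succeq0$ and $[h]_\omega\le\psi$, then $[f\otimes h]_\omega\le(\operatorname{tr}A^{1/\gamma})^\gamma\phi\psi$. In particular, if $[f]_{\gamma'}\le\phi$ with $\gamma'>\gamma$, then $[f\otimes h]_\omega\le\zeta(\gamma'/\gamma)^\gamma\phi\psi$, where $\zeta$ is the Riemann zeta function.*

*Proof.* (a) By Ky Fan and summation by parts, $T_\omega(A)\le\sum_i\omega(i)e_i^\top Ae_i$ in every orthonormal basis. This gives the first claim. The second follows from $\lambda_i(WAW^\top)\le\|W\|^2\lambda_i(A)$.

(b) Interleave the $q$ bases. The $i$-th vector of each gets a position at most $qi$, and $\omega(qi)\le q^\gamma\omega(i)$. The sum is the image of the direct sum under a map of squared norm $q$. For the last claim, apply Gram–Schmidt to the interleaved eigenvectors. The $i$-th eigenvector of each $A_j$ lies in the span of the first $qi$ resulting vectors, so the inequality in the proof of (a) gives the claim.

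(c) The case $A=0$ is trivial. Otherwise rescale so that the numbers $a_j=\lambda_j(A)^{1/\gamma}$ sum to one. Take the tensor product of the eigenbasis of $A$ and the basis for $h$. Order its indices $(j,r)$ by increasing $r/a_j$, placing those with $a_j=0$ last. At most $\sum_ja_jt=t$ pairs have $r/a_j\le t$. So $(j,r)$ has position at most $r/a_j$, where the gauge is at most $\omega(r)/\lambda_j(A)$. The claim follows because $f$ lies in the range of $A$ and $\sum_{j:a_j>0}\langle f,e_j\rangle^2/\lambda_j(A)\le\phi$. ∎

**Lemma 8 (Entrywise products decay faster than their factors).** *Let $f=f_1\odot\dots\odot f_k$ and $\phi=\phi_1\cdots\phi_k$. Let $0\le\theta<1$ and $\kappa=2\big(k^\theta/(1-\theta)\big)^k$.*

*(a) Suppose that $[f_j]_{\omega_j}\le\phi_j$ for gauges $\omega_j$ of type $\theta$, and let $\omega=\omega_1\cdots\omega_k$. Then $[f]_\omega\le\kappa\phi$. Moreover, $[y\odot f]_\omega\le\kappa\|y\|^2\phi$ for every vector-valued function $y$.*

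*(b) Suppose that $[f_j]_{\rho+\theta}\le\phi_j$ with $\rho\ge0$. Then, for $0<\eta<1$,*
$$[f]_{\eta\rho+k\theta}\le2^{\rho+k}\,\zeta(1/\eta)^{k\rho}\,\kappa\,\phi .$$

*Proof.* Let $A_j$ be the matrix associated with $f_j$, and let $B=A_1\odot\dots\odot A_k$. By Schur's theorem, $ff^\top\preceq\phi B$.

(a) Fix $i$, and put $q=\lceil i/k\rceil$ and $\tau=1/(1-\theta)$. Then $k(q-1)<i$ and $\omega(i)\le k^{k\theta}\omega(q)$. Since $\omega_j$ has type $\theta$,
$$\sum_{r\le q}\lambda_r(A_j)\le\frac1{\omega_j(q)}\sum_{r\le q}(q/r)^\theta\le\frac{\tau q}{\omega_j(q)}.\tag{7}$$
By Ky Fan, at most $q-1$ diagonal entries of $A_j$ exceed $\tau/\omega_j(q)$. Call these coordinates exceptional for $A_j$.

Fewer than $i$ coordinates are exceptional for some $A_j$. Hence the $i$-th largest diagonal entry of $B$ is at most $\tau^k/\omega(q)\le\kappa/\omega(i)$. Each squared coordinate of $f$ is at most $\phi$ times the corresponding diagonal entry of $B$. Ordering the coordinates by these entries proves the bound on $y\odot f$.

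For the bound on $f$, delete the coordinates that are exceptional for $A_2,\dots,A_k$. Let $D=A_2\odot\dots\odot A_k$, which is the all-ones matrix if $k=1$. Let $A'$ be the part of $A_1$ on its top $q$ eigenvectors. Then
$$B\preceq A'\odot D+(I\odot D)/\omega_1(q).$$
On the remaining coordinates, the first term has trace at most $q\tau^k/\omega(q)$ by (7). The second has norm at most $\tau^{k-1}/\omega(q)$. So the remaining submatrix of $B$ has $q$-th eigenvalue at most $2\tau^k/\omega(q)$. Since $q+(k-1)(q-1)\le i$, interlacing gives $\lambda_i(B)\le\kappa/\omega(i)$.

(b) Take $A_j=\sum_rr^{-\rho-\theta}e_{j,r}e_{j,r}^\top$. Then $B$ is a sum of positive semi-definite matrices of rank at most one, with coefficients $(r_1\cdots r_k)^{-\rho-\theta}$. Let $B_0$ be the same sum with $\rho=0$. The proof of (a) gives $\lambda_q(B_0)\le\kappa q^{-k\theta}$ for all $q$.

Put $q=\lceil i/2\rceil$ and $Y=(q\,\zeta(1/\eta)^{-k})^\eta$. The number of tuples with $r_1\cdots r_k<Y$ is less than
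$$\sum_{r_1,\dots,r_k\ge1}\Big(\frac Y{r_1\cdots r_k}\Big)^{1/\eta}=q.$$
The remaining terms of $B$ sum to at most $Y^{-\rho}B_0$. Therefore $\lambda_i(B)\le\lambda_{2q-1}(B)\le Y^{-\rho}\kappa q^{-k\theta}$, and $q\ge i/2$ gives the claim. ∎

## Appendix B. Proofs of the upper bounds

Fix a logit, and let $\delta^\ell$ be its gradient with respect to $u^\ell$. Then $\delta^{L+1}$ is a fixed unit vector, and
$$\delta^\ell=\sigma'(u^\ell)\odot v^\ell,\qquad v^\ell=w^{\ell\top}\delta^{\ell+1}.$$
The gradient of this logit with respect to $w$ is $\bigoplus_{\ell=0}^L\delta^{\ell+1}\otimes h^\ell$.

The absolute row sums of $\operatorname{diag}p-pp^\top$ are $2p_r(1-p_r)\le\frac12$. Hence $F_w\preceq\frac12\sum_{r=1}^m\mathbb E[\nabla_wz_r\nabla_wz_r^\top]$. Suppose that $\omega$ has type $\gamma$ and that $[\delta^{\ell+1}\otimes h^\ell]_\omega\le\psi_\ell$ for every logit. Lemma 7 then gives
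$$T_\omega(F_w)\le\tfrac12m^{1+\gamma}(L+1)^\gamma\sum_{\ell=0}^L\mathbb E\psi_\ell.\tag{8}$$

In the eigenbasis of $\Sigma$, define $\phi_\omega(x)=\sum_j\omega(j)\langle x,e_j\rangle^2$, and write $\phi_s$ when $\omega(t)=t^s$. Then $[x]_\omega\le\phi_\omega$ and $\mathbb E\phi_\omega=T_\omega(\Sigma)$. For $\|x\|\le R$ and $s,s'\ge0$, Chebyshev's sum inequality gives
$$\phi_s\phi_{s'}\le R^2\phi_{s+s'},\qquad(1+\phi_s)(1+\phi_{s'})\le(1+R^2)(1+\phi_{s+s'}).\tag{9}$$

For each integer $\nu\ge2$, there is $C_\nu$ such that $|\sigma'(t)-\sum_{k\le\nu}k\sigma_kt^{k-1}|\le C_\nu|t|^\nu$ on all of $\mathbb R$. Near $0$ this is Taylor's theorem, and elsewhere it follows from $|\sigma'|\le a$. Integrating gives the corresponding bound for $\sigma$. With $u=u^\ell$ and $v=v^\ell$, we obtain
$$h^\ell=\sum_{k=1}^\nu\sigma_ku^{\odot k}+y\odot u^{\odot\nu},\qquad\delta^\ell=\sum_{k=1}^\nu k\sigma_k\,v\odot u^{\odot(k-1)}+y'\odot v\odot u^{\odot(\nu-1)},\tag{10}$$
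where $\|y\|,\|y'\|\le C_\nu\|u\|$. If $\sigma$ is analytic at $0$, Cauchy's estimates give $|\sigma_k|\le e^{Ck}$ and allow $C_\nu\le e^{C\nu}$.

### B.1 Proof of Theorem 1

*Forward pass.* Suppose that $[u]_\omega\le\phi$ and $\|u\|\le U$. By Cauchy–Schwarz, $[u]_{\sqrt\omega}\le U\sqrt\phi$, and $\sqrt\omega$ has type $\frac12$. Write
$$\sigma(u)=\sigma_1u+\sigma_2\,u\odot u+y\odot u\odot u,$$
where $|\sigma_1|\le a$, $|\sigma_2|\le ab/2$ and $\|y\|\le ab^2U$. Lemma 8(a) applies with $\kappa=16$. Together with Lemma 7(b), it gives
$$[\sigma(u)]_\omega\le9a^2(1+4b^2U^2+16b^4U^4)\phi\le(aK)^2\phi .$$
By induction, $[h^\ell]_\omega\le(aK)^{2\ell}\phi_\omega\prod_{j<\ell}\|w^j\|^2$. This proves the claim about activations.

*Backward pass.* We may assume $U>0$. Suppose that $vv^\top\preceq A$ for a fixed matrix $A$, and let $D$ be its diagonal part. The vector $r=(\sigma'(u)-\sigma_1)\odot v$ satisfies $|r_i|\le ab|u_i|\sqrt{D_{ii}}$. Hence $rr^\top\preceq a^2b^2U^2D$. For $\delta=\sigma_1v+r$, it follows that
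$$\delta\delta^\top\preceq(1+bU)\,a^2A+\Big(1+\frac1{bU}\Big)a^2b^2U^2D.$$
The right side is a fixed matrix with trace $a^2(1+bU)^2\operatorname{tr}A\le(aK)^2\operatorname{tr}A$. By downward induction, $\delta^{\ell+1}\delta^{\ell+1\top}$ is bounded by a fixed matrix with trace at most $(aK)^{2(L-\ell)}\prod_{j>\ell}\|w^j\|^2$.

Lemma 7(c) with $\gamma=1$ now gives $[\delta^{\ell+1}\otimes h^\ell]_\omega\le(aK)^{2L}\phi_\omega\prod_{j\ne\ell}\|w^j\|^2$. Substituting in (8) proves (3). ∎

The upper bounds in Theorem 3(a) and (b) follow from (4).

### B.2 Upper bounds in Theorems 2 and 3(c)

Write $[f]_{\gamma-}\lesssim\psi$ if $[f]_{\eta\gamma}\le C_\eta\psi$ for every $0<\eta<1$. Applying Lemma 8 with slightly reduced exponents gives two rules for $f=f_1\odot\dots\odot f_k$ and $\psi=\psi_1\cdots\psi_k$.

- **(R1)** If $[f_j]_{\theta_j-}\lesssim\psi_j$ with $\theta_j\in[0,1]$, then $[f]_{(\sum\theta_j)-}\lesssim\psi$ and $[y\odot f]_{(\sum\theta_j)-}\lesssim\|y\|^2\psi$.
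- **(R2)** If $[f_j]_{(\rho+\theta)-}\lesssim\psi_j$ with $\rho\ge0$ and $\theta\in[0,1]$, then $[f]_{(\rho+k\theta)-}\lesssim\psi$.

We claim that, for every $\gamma\ge0$,
$$[h^\ell]_{\gamma-}\lesssim\phi_{g_\ell(\gamma)},\qquad[\delta^\ell]_{\gamma-}\lesssim1+\phi_{\bar g_\ell(\gamma)}.\tag{11}$$
This holds for $h^0$ and $\delta^{L+1}$. We prove the first bound by upward induction, and then the second by downward induction. Take $\nu\ge\max(2,\gamma)$ in (10). By Lemma 7(b), it suffices to bound each term. Only $k\in\mathcal K$ occur in the sums, and $\|y\|,\|y'\|\lesssim1$.

*Terms with $k=1$.* These are covered by the induction hypothesis and the choice $k=1$ in (5).

*Terms with $2\le k\le\gamma$.* Apply (R2) with $\theta=1$ and $\rho=\gamma-k$, so that each factor is used at exponent $\gamma-k+1$. By (9), the forward and backward terms are bounded by constant multiples of
$$\phi_{k\,g_{\ell-1}(\gamma-k+1)}\qquad\text{and}\qquad\phi_{\bar g_{\ell+1}(\gamma-k+1)+(k-1)g_{\ell-1}(\gamma-k+1)}.$$
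Both indices appear in (5).

*Terms with $k\ge\max(2,\gamma)$, including the remainders, for which $k=\nu$.* For the forward term, apply (R1) with all $\theta_j=\gamma/k\le1$. Since $g_{\ell-1}(\gamma/k)=\gamma/k$, the bound is $\phi_{\gamma/k}^k\lesssim\phi_\gamma\le\phi_{g_\ell(\gamma)}$.

For the backward term, apply (R1) with exponent $\min(\gamma,1)$ for $v$. At this exponent $\bar g_{\ell+1}$ vanishes, so $v$ contributes a constant. Give each copy of $u$ the exponent $(\gamma-1)_+/(k-1)\le1$. The resulting bound is a constant times $\phi_{(\gamma-1)_+}\le\phi_{\bar g_\ell(\gamma)}$. This proves (11).

Now let $s>G(\gamma)$, and choose $\gamma'>\gamma$ with $G(\gamma')\le s$. By (11) at $\gamma'$, Lemma 7(c) and (9), we have $[\delta^{\ell+1}\otimes h^\ell]_\gamma\lesssim\phi_s$. Then (8) gives $T_\gamma(F_w)\lesssim T_s(\Sigma)$.

If $\lambda_j(\Sigma)\le j^{-\alpha}$, then $T_s(\Sigma)\le\zeta(\alpha-s)$ for every $s<\alpha-1$. So $T_\gamma(F_w)\lesssim1$ for every $0<\gamma<\beta(\alpha)-1$. Inequality (2) gives the upper bound in Theorem 3(c). ∎

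### B.3 Upper bound in Theorem 3(d)

Here $\gamma\ge2$ is an integer, and constants do not depend on it. Suppose that $[u^\ell]_{2\gamma}\le\phi$ and $[v^\ell]_{2\gamma}\le\psi$, with $\phi\ge1$. Take $\nu=2\gamma$ in (10). Bound the terms of the sums by Lemma 8(b) with $\rho=2\gamma$, $\theta=0$ and $\eta=\frac12$. Bound the remainders by Lemma 8(a) with $\omega_j(t)=t^{1/2}$. All the constants, including that of Lemma 7(b), are at most $e^{C\gamma^2}$. Hence
$$[h^\ell]_\gamma\le e^{C\gamma^2}\phi^{2\gamma},\qquad[\delta^\ell]_\gamma\le e^{C\gamma^2}\psi\,\phi^{2\gamma}.\tag{12}$$

Say that $f$ has *degree $D$* if, for some $C$ and all $\gamma$,
$$[f]_\gamma\le e^{C\gamma^D}(1+\phi_{C\gamma^D}).$$
The input has degree 1. By (9), (12) and induction, $h^\ell$ has degree $\ell+1$ and every $\delta^\ell$ has degree $L+1$. Lemma 7(c) with $\gamma'=2\gamma$ shows that $\delta^{\ell+1}\otimes h^\ell$ has degree $L+1$.

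Since $j^se^{-cj/2}\le(2s/c)^s$, we have $\mathbb E\phi_s\le C(2s/c)^s$. Thus (8) gives
$$\lambda_i(F_w)\le i^{-\gamma}T_\gamma(F_w)\le\exp\big(C\gamma^{L+1}\log\gamma-\gamma\log i\big).$$
Take $\gamma=\lfloor\varepsilon(\log i/\log\log i)^{1/L}\rfloor$ for a small constant $\varepsilon$. For large $i$, the exponent is at most $-\frac12\gamma\log i$. ∎

### B.4 Proof of Theorem 4

Define $\phi_\omega$ and $\phi_s$ using the basis in the hypothesis, and let $x$ range over the whole input space. Taking $s$ close to $\alpha-1$, we can choose
$$0<s<\alpha-1<\gamma<\gamma'<s+\theta,\qquad\theta=\min(s,1).$$
Call a bound *tame* if it has the form $C(1+\phi_s)^D$, with $D$ depending only on $\alpha$ and $L$. Note that $\|u^\ell\|^2\lesssim\phi_s$.

Take $\nu\ge2$ with $\nu\theta>\gamma'$ in (10). Suppose that $[u]_s$ has a tame bound and, for the backward expansion, that $[v]_s$ has one too. Then every term with $k\ge2$ has a tame bound at exponent $\gamma'$, by (R2) with $\rho=s-\theta$. The same holds for the remainders, by (R1).

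Upward induction therefore gives $h^\ell=B_\ell x+r^\ell$, where $\|B_\ell\|\le(aM)^\ell$ and $[r^\ell]_{\gamma'}$ has a tame bound. This decomposition also supplies the tame bound on $[u^{\ell+1}]_s$ needed at the next layer. Downward induction then gives a tame bound on each $[\delta^\ell]_{\gamma'}$.

Let $\omega(t)=\min(t,i)^\gamma$. By Lemma 7, for some $D\ge1$,
$$[\delta^{\ell+1}\otimes h^\ell]_\omega\le\psi:=C(1+\phi_s)^D(1+\phi_\omega).$$
The function $\psi$ does not depend on the weights. Put $q=2D$. Minkowski's inequality gives
$$\|\phi_s\|_{L^q}\le A_0\,\zeta(\alpha-s),\qquad\|\phi_\omega\|_{L^2}\le A_0\sum_j\min(j,i)^\gamma j^{-\alpha}\lesssim i^{\gamma+1-\alpha}.$$
By Cauchy–Schwarz, $\mathbb E\psi\lesssim i^{\gamma+1-\alpha}$. Inequalities (2) and (8) now give the first claim. Applied to the empirical distribution, they give
$$\sup_w\lambda_i(\hat F_w)\lesssim i^{-1-\gamma}\cdot\frac1n\sum_{r=1}^n\psi(x_r).$$
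Taking expectations gives the second claim. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Networks whose gradients identify the input

The input consists of $t$ blocks, each of dimension $J$. A *label* $\xi\in[J]^t$ determines the input
$$x(\xi)=Rt^{-1/2}(e_{\xi_1},\dots,e_{\xi_t}).$$
With probability $\pi$ we draw a uniform label, and otherwise we set $x=0$. Cauchy–Schwarz over the blocks gives
$$\Sigma\preceq(\pi R^2/J)\,I_{tJ}.\tag{13}$$

A function $f$ *encodes* a set of $r\ge0$ blocks with *amplitude* $\mu$ if there is a matrix $Q$ with $\|Q\|\le1$ such that $Qf(x(\xi))=\mu e_{\xi'}$ for every label. Here $\xi'$ is the part of the label in those blocks, and $e_{\xi'}$ is a coordinate vector in dimension $N=J^r$. We call $N$ the *size*.

Let $M'=\min(1,M/(L+1))$. In this appendix, $\delta^\ell$ is the gradient of $z_1-z_2$ with respect to $u^\ell$.

- A *forward code in layer $\ell$* is a network with $\ell$ hidden layers and weights of norm at most $M'$, in which $h^\ell$ encodes the blocks that the network reads. A single block is a forward code in layer 0, of size $J$.
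- A *backward code in layer $\ell$* is a network with $L$ hidden layers and identically zero logits, in which $\delta^\ell$ encodes the blocks that the network reads. The zero network is a backward code in layer $L+1$, of size 1 and amplitude 1.

The following two steps combine codes on disjoint sets of blocks. Each uses an integer $k\ge1$ and a scale $0<\varepsilon\le2^{-k}M'$. We write $\Delta_\tau$ for the forward difference with step $\tau$.

**Forward step.** Take $k$ copies of a forward code in layer $\ell-1$, of size $N_1$ and amplitude $\mu_1$. Denote their outputs $Qh^{\ell-1}$ by $y^1,\dots,y^k$, and put $N=N_1^k$. For each $\chi\in[N_1]^k$ and $S\subseteq[k]$, create a neuron in layer $\ell$ with preactivation
$$u_{\chi,S}=\varepsilon\sqrt{N_1/N}\,\sum_{j\in S}y^j_{\chi_j}.\tag{14}$$
The new weight matrix has squared norm at most $k2^k\varepsilon^2\le M'^2$.

Put $\tau=\varepsilon\mu_1\sqrt{N_1/N}$ and consider $\sum_S(-1)^{k-|S|}\sigma(u_{\chi,S})$. If $y^j_{\chi_j}=0$ for some $j$, the terms cancel in pairs. Otherwise $\chi$ is the label. In that case the sum is $\Delta^k_\tau\sigma(0)=\tau^k\sigma^{(k)}(\tau')$ for some $\tau'\in[0,k\tau]$, provided that $k\tau$ is small. Multiplying these sums by $\pm2^{-k/2}$ defines a map of norm one. We obtain a forward code of size $N$ with
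$$\mu^2=2^{-k}\varepsilon^{2k}\,\sigma^{(k)}(\tau')^2\,\mu_1^{2k}\,N^{1-k}.\tag{15}$$

**Backward step.** Take a backward code in layer $\ell+1$, with size $N_0$, amplitude $\mu_0$ and matrix $Q$. Adjoin $k-1$ copies of a forward code in layer $\ell-1$, with notation as above, and put $N=N_0N_1^{k-1}$.

For each $\chi=(\chi_0,\dots,\chi_{k-1})\in[N_0]\times[N_1]^{k-1}$ and $S\subseteq[k-1]$, create two neurons in layer $\ell$, both with preactivation (14). Give them the opposite outgoing weight vectors $\pm\varepsilon\sqrt{N_0/N}\,Q^\top e_{\chi_0}$. The new incoming weights and the new outgoing weights each have squared norm at most $k2^k\varepsilon^2\le M'^2$.

The contributions of each pair cancel. Hence $u^{\ell+1}$, the logits and $\delta^{\ell+1}$ are unchanged. At the first neuron of each pair,
$$\delta^\ell_{\chi,S}=\varepsilon\sqrt{N_0/N}\;(Q\delta^{\ell+1})_{\chi_0}\;\sigma'(u_{\chi,S}).$$
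Taking the alternating sum over $S$ as before gives a backward code of size $N$ with
$$\mu^2=2^{1-k}\varepsilon^2\frac{N_0}N\mu_0^2\big(\Delta_\tau^{k-1}\sigma'(0)\big)^2=2^{1-k}\varepsilon^{2k}\sigma^{(k)}(\tau')^2\mu_0^2\mu_1^{2(k-1)}N^{1-k}.\tag{16}$$
When $k=1$, no forward code is used and $\tau'=0$.

**From codes to the FIM.** Take a backward code in layer $\ell+1$. Adjoin a forward code in layer $\ell$ on the remaining blocks, with zero outgoing weights. Each weight matrix is a sum of at most $L+1$ pieces of norm at most $M'$, so the network belongs to $\mathcal P$.

The gradient block $\delta^{\ell+1}\otimes h^\ell$ encodes all $t$ blocks. Its size is $N=J^t$, and its amplitude $\mu$ is the product of the two amplitudes. The logits vanish, so $\operatorname{diag}p-pp^\top\succeq(e_1-e_2)(e_1-e_2)^\top/(2m)$. Each label has probability $\pi/N$. Therefore
$$\lambda_N(F_w)\ge\frac{\pi\mu^2}{2mN}.\tag{17}$$

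### C.2 Lower bounds in Theorems 2 and 3(a), (c)

Fix $\gamma>0$. Forward amplitudes are at most $R\max(1,a)^L$, so $\tau\lesssim\varepsilon$ in every step. We can therefore choose $\varepsilon$, independently of $J$, so that $|\sigma^{(k)}(\tau')|\ge\frac12|\sigma^{(k)}(0)|$ for all $k\in\mathcal K(\gamma)$.

Define the *value* of a code at exponent $\gamma$ to be $\mu^2N^\gamma$. The two initial codes have values of order $J^\gamma$ and $1$. By (15) and (16), a step with $k\in\mathcal K(\gamma)$ produces a value at $\gamma$ that is at least a constant times the product of the values of its ingredients at $\gamma-k+1$. These steps realize every term of (5) except the term $\gamma-1$.

For that term, use steps with $k=1$ to build a backward code of size 1 in layer $\ell+1$ and a forward code of size $J$ in layer $\ell-1$. Their amplitudes do not depend on $J$. Combine them by a backward step with $k=2$. Then $N=N_1=J$, and $\tau=\varepsilon\mu_1$ does not depend on $J$. Since $\mathcal K\ne\{1\}$, we have $\sigma'(\tau)\ne\sigma'(0)$ when $\varepsilon$ is small. The first expression in (16) gives $\mu^2\asymp1/J$, so the value is of order $J^{\gamma-1}$. This does not require $2\in\mathcal K$. We call the result the *one-block code*.

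Now follow the maximizers in (5) and (6). They determine a number of blocks $t\ge1$ that does not depend on $J$. By induction, they give a network with $\mu^2N^\gamma\gtrsim J^{G(\gamma)}$. By (17),
$$\lambda_N(F_w)\gtrsim\pi\,J^{G(\gamma)}N^{-1-\gamma},\qquad N=J^t.\tag{18}$$

For Theorem 2, take $\pi=1$. Then $T_\gamma(F_w)\gtrsim J^{G(\gamma)}$ by (2), while $T_s(\Sigma)\lesssim J^s$ by (13). Letting $J\to\infty$ proves the negative claim.

For Theorem 3, take $\gamma=\beta(\alpha)-1$ and $\pi=\min(1,R^{-2})\,J(tJ)^{-\alpha}$. Then $\lambda_j(\Sigma)\le j^{-\alpha}$ by (13), and (18) gives $\Lambda_N\gtrsim N^{-\beta(\alpha)}$. For general $i$, take $J=\lceil i^{1/t}\rceil$ and use that $\Lambda_i$ is nonincreasing. Since $\beta(\alpha)=\alpha$ for $\alpha\le2$, this proves the lower bounds in both (a) and (c). ∎

### C.3 Lower bound in Theorem 3(b)

Fix $q\ge1$. For $1\le r\le q$, put $I_r=2^r$ and $J_r=4^q/I_r$. Let the $r$-th network consist of the one-block code in layer 1 on a block of dimension $I_r$, together with a second block of dimension $J_r$ as a forward code in layer 0. Both blocks have amplitude $R/\sqrt2$.

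Place the $q$ networks side by side and multiply their last weight matrices by $q^{-1/2}$. All weight norms remain at most $M$. With probability $\pi_0/J_r$, feed a uniform label to the $r$-th network and zero to the others. With the remaining probability, set $x=0$. This is possible for $\pi_0\le1$, since $\sum_r1/J_r\le1$.

As in (13), $\Sigma\preceq\pi_0R^2D$ for a diagonal matrix $D$. Its entries are $4^{-q}=J_q^{-2}$ on all the first blocks, and $J_r^{-2}$ on the $r$-th second block. At most $2^{q+1}+2J_r\le4J_r$ entries are at least $J_r^{-2}$, so $\lambda_j(D)\le16j^{-2}$. Taking $\pi_0=\min(1,(4R)^{-2})$ ensures that $\lambda_j(\Sigma)\le j^{-2}$.

The output encoded by an inactive network is zero, because its second block is zero. So a fixed contraction maps the gradient to multiples of $N=q4^q$ distinct coordinate vectors. Each coordinate has second moment of order
$$\frac1{J_r4^q}\cdot\frac1{qI_r}=\frac q{N^2}.$$
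As in (17), $\lambda_N(F_w)\gtrsim N^{-2}\log N$. Consecutive values of $N$ have bounded ratio, so the bound extends to all large $i$. ∎

### C.4 Lower bound in Theorem 3(d)

Let $k$ be large and of the parity in the hypothesis. Put $J=k$, $t=k^L$ and $\varepsilon=k^{-2k}$. Apply the forward step with this $k$ in each of the $L$ layers.

Cauchy's estimates give $|\sigma^{(k+1)}|\le C^k(k+1)!$ near $0$, while $\tau'\le Ck\varepsilon$. Hence $|\sigma^{(k)}(\tau')|\ge\frac12$ for large $k$. The code in layer $\ell$ has size $k^{k^\ell}$. By (15), its amplitude $\mu_{(\ell)}$ satisfies
$$\log\mu_{(\ell)}^{-2}\le k\log\mu_{(\ell-1)}^{-2}+Ck^{\ell+1}\log k,\qquad\mu_{(0)}^2=R^2k^{-L}.$$
Therefore $\log\mu_{(L)}^{-2}\le Ck^{L+1}\log k$.

The input dimension is $k^{L+1}$. By (13), the choice $\pi=\min(1,R^{-2})\exp(-ck^{L+1})$ gives $\lambda_j(\Sigma)\le e^{-cj}$. Applying (17) with the initial backward code gives
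$$\Lambda_N\ge\exp(-Ck\log N),\qquad\log N=k^L\log k.$$
Given $i$, take the least admissible $k$ with $N\ge i$. Then $\log N\asymp\log i$ and $k\asymp(\log i/\log\log i)^{1/L}$, which proves the bound. ∎

### C.5 Proof of Proposition 5

Let $\xi$ be uniform on $\{\pm1\}^i$, and let $x=2^{-1/2}(1,\sqrt{\tau/i}\,\xi)$. Then $\|x\|\le1$ and $\sum_{j\ge2}\lambda_j(\Sigma)=\tau/2$.

Take $w^0=[\,0\ \ I_i\,]$. Let the first row of $w^1$ be $i^{-1/2}(1,\dots,1)$, and let its other rows be zero. No hidden preactivation vanishes, so the gradients exist. Since $0\le z_1\le1$ and the other logits are zero, $p_1(1-p_1)\ge1/(4m)$.

The gradient of $z_1$ with respect to the first column of $w^0$ has independent entries $(2i)^{-1/2}\mathbf 1\{\xi_j>0\}$. Each has variance $1/(8i)$. The other logits do not depend on that column. So the corresponding $i\times i$ principal submatrix of $F_w$ is at least $I/(32mi)$, and the claim follows. ∎
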